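\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\JSR}{JSR}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{The finiteness conjecture for pairs of non-negative $2\times2$ integer matrices with small determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}
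\maketitle

\begin{abstract}
The classical counterexamples to the finiteness conjecture are pairs of non-negative real $2\times2$ matrices. Whether such a pair can have integer entries is an open question.

Every pair of $2\times2$ matrices satisfies $|\det A_i|\le\JSR^2$, where $\JSR$ is the joint spectral radius. We show that lowering the exponent by any fixed amount leaves at most finitely many non-negative integer counterexamples, up to similarity. Precisely, for every $\eps>0$ there is an $L$ such that each pair of non-negative $2\times2$ integer matrices with $|\det A_i|\le\JSR^{2-\eps}$ and $\JSR\ge L$ has a spectral maximizing product of length at most $L$. For real entries the statement is false. The constant $L$ is not computed.

The proof turns a sequence of exceptions into an algebraic curve, and excludes that curve by a transcendence theorem over function fields.
\end{abstract}

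\section{Introduction}

This paper is about the fastest rate at which products of given matrices can grow, and about whether a periodic product attains this rate when the entries are integers. The rate was introduced by Rota and Strang~\cite{RS}. Its applications are surveyed in~\cite{Jungers}.

\begin{definition}
The \emph{joint spectral radius} of a finite set $\cA\subseteq\RR^{s\times s}$ is
\[
\JSR(\cA)=\lim_{n\to\infty}\ \max_{A_{j_i}\in\cA}\|A_{j_1}\cdots A_{j_n}\|^{1/n}.
\]
A product of $n$ matrices from $\cA$ with spectral radius $\JSR(\cA)^n$ is a \emph{spectral maximizing product (s.m.p.)} of length $n$. The set has the \emph{finiteness property} if it has an s.m.p.
\end{definition}

Lagarias and Wang~\cite{LW} conjectured that every finite set has this property. This fails already for pairs of non-negative $2\times2$ matrices~\cite{BM,BTV,Koz,HMST}. Those counterexamples depend on a real parameter obtained by a limiting process, which left room for the arithmetic version of Jungers and Blondel~\cite{JB}:
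\begin{center}\itshape
Does every finite set of rational, or equivalently integer, matrices have an s.m.p.?
\end{center}
The answer is yes for pairs of $2\times2$ binary matrices~\cite{JB}, of $2\times2$ sign matrices~\cite{CGSZ} and of $3\times3$ binary matrices~\cite{Mej}. Each of these classes is finite. Panti and Sclosa~\cite{PS} settled an infinite class, the pairs of non-negative $2\times2$ integer matrices of determinant one. In higher dimension the answer is no, by a pair of binary matrices which Li constructed in 2026; see the account in~\cite{Sun}. To our knowledge the question remains open for non-negative pairs in dimension two, where the classical counterexamples live.

\subsection{Overview and main results}

The main result is Theorem~\ref{thm:main}. It says that a pair of non-negative $2\times2$ integer matrices with
\[
|\det A_1|,\ |\det A_2|\le\JSR(\cA)^{2-\eps}\qquad\text{and}\qquad\JSR(\cA)\ge L(\eps)
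\]
has an s.m.p.\ of length at most $L(\eps)$. With $\eps=0$ the first condition would hold for every pair. The second excludes only finitely many similarity classes of irreducible pairs. There are real counterexamples which satisfy both conditions, so the theorem depends on the arithmetic of the entries.

In Section~\ref{sec:sturm} we recall why Sturmian products are extremal. In Section~\ref{sec:series} we attach a power series $\Theta$ to an irrational slope. In Section~\ref{sec:trans} we prove that $\Theta$ is transcendental along every non-degenerate algebraic curve through the origin. Section~\ref{sec:fc} derives the main theorem from this. Section~\ref{sec:notes} gives an example and lists what is not covered.

\subsection{Notation}

We write $\rho$ for the spectral radius and $\NN_0$ for the non-negative integers. For a word $w=w_1\cdots w_n$ over $\{1,2\}$ we put $|w|=n$ and $A_w=A_{w_1}\cdots A_{w_n}$. The \emph{slope} of $w$ is the proportion of the letter $2$ in it. A tilde denotes normalization: $\tilde A_w=A_w/\JSR(\cA)^{|w|}$.

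Let $P,Q$ be $2\times2$ matrices and $[P,Q]=PQ-QP$. With $x=\tr P$, $y=\tr Q$, $z=\tr PQ$, $p=\det P$ and $q=\det Q$ one has
\begin{gather}
\det[P,Q]=4pq-py^2-qx^2+xyz-z^2,\label{eq:cubic}\\
\det[PQ,Q]=q\det[P,Q],\qquad\det[P,PQ]=p\det[P,Q].\label{eq:comm}
\end{gather}
By Fricke's theorem, the trace of any product of $P$ and $Q$ is a polynomial in $x,y,z,p,q$ with integer coefficients.

We call the pair \emph{irreducible} if $\det[P,Q]\ne0$. In this case the five numbers determine it up to simultaneous similarity~\cite{Fr}. An irreducible real pair has positive joint spectral radius and an \emph{extremal norm}, that is, an operator norm with $\|\tilde A_i\|\le1$~\cite{Jungers}. Any other pair is triangularizable over $\CC$ and has an s.m.p.\ of length one.

\section{Sturmian products}\label{sec:sturm}

For $\theta\in[0,1]$ let $\mu_\theta$ be the distribution of the sequence
\[
\bigl(1+\lfloor(i+1)\theta+\beta\rfloor-\lfloor i\theta+\beta\rfloor\bigr)_{i\in\ZZ},
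\]
where $\beta$ is uniform on $[0,1)$. This is the \emph{Sturmian measure} of slope $\theta$. Its support is denoted by $\Sigma_\theta$. The frequency $\mu_\theta[w]$ of a word $w$ is continuous in $\theta$, and it is positive exactly when $w$ occurs in $\Sigma_\theta$.

\begin{definition}
A \emph{left step} replaces a pair of words $(U,V)$ by $(UV,V)$, and a \emph{right step} replaces it by $(U,UV)$. The \emph{Christoffel pairs} are the pairs obtained from $(1,2)$ by finitely many steps.
\end{definition}

We use the following standard facts~\cite{BLRS,Lo}. The slopes of the Christoffel pairs are the endpoints of the Farey intervals in $[0,1]$. If $\theta$ is the slope of a member $W$ of a Christoffel pair, then $\Sigma_\theta$ is the orbit of $\cdots WWW\cdots$. If $\theta$ lies strictly between the slopes of a Christoffel pair $(U,V)$, then each sequence in $\Sigma_\theta$ is a concatenation of $U$ and $V$ in which both occur infinitely often in each direction.

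The next statement is contained in Laskawiec's classification~\cite[Theorem~1.10 and Section~1.1]{La}. In three of his four regions there is an s.m.p.\ of the form $A_1^nA_2$ or $A_1A_2^n$ with $n\ge0$, which corresponds to a rational $\theta$.

\begin{theorem}[\cite{La}]\label{thm:la}
For every irreducible pair $\cA$ of $2\times2$ matrices with positive entries there is a $\theta\in[0,1]$ with
\[
\lim_{n\to\infty}\frac1n\sum_{|w|=n}\mu_\theta[w]\log\|A_w\|=\log\JSR(\cA).
\]
\end{theorem}

\begin{lemma}\label{lem:closing}
Let $\cA$ be an irreducible pair of non-negative $2\times2$ matrices, and fix an extremal norm. There is a $\theta\in[0,1]$, which we call an \emph{optimal slope}, such that
\begin{itemize}
\item[$(a)$] $\|\tilde A_w\|=1$ for every word $w$ occurring in $\Sigma_\theta$, and
\item[$(b)$] $|\tr\tilde A_{vw}-1|\le3\,|\det\tilde A_v|$ whenever $vwv$ occurs in $\Sigma_\theta$.
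\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ Approximate $\cA$ by irreducible positive pairs, and keep the norm fixed. By Theorem~\ref{thm:la} and subadditivity, each of these pairs satisfies, with its own slope,
\[
\sum_{|w|=n}\mu_\theta[w]\log\|\tilde A_w\|\ge0\qquad\text{for all }n.
\]
Along a subsequence the slopes converge. The joint spectral radius is continuous and the left side is upper semicontinuous, so the inequality holds for $\cA$ and the limit slope. For $\cA$ no term is positive, hence all terms vanish.

$(b)$ Put $P=\tilde A_v$ and $Q=\tilde A_w$. Multiplying $PQ+\adj(PQ)=\tr(PQ)I$ by $P$ from the right gives
\[
PQP=\tr(PQ)\,P-\det(P)\adj Q .
\]
Here $\|PQP\|=\|P\|=1$, $\tr(PQ)\ge0$ and $\|\adj Q\|=\|\tr(Q)I-Q\|\le3$.
\end{proof}

By $(a)$, a rational optimal slope with denominator $q$ yields an s.m.p.\ of length $q$.

\subsection{The series of an irrational slope}\label{sec:series}

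Fix a Christoffel pair $(U_0,V_0)$ and an infinite sequence of steps which contains infinitely many steps of each kind. Let $(U_n,V_n)$ be the resulting pairs. If $W$ is a concatenation of the blocks $U_0,V_0$, let $W(P,Q)$ be the product obtained by substituting matrices $P,Q$ for the blocks. Suppose that
\begin{equation}\label{eq:Y}
\tr P=\tr Q=1,\qquad\det P=Y_1,\qquad\det Q=Y_2,\qquad\tr PQ=1+Y_3 .
\end{equation}
Then $\tr W(P,Q)$ is a polynomial $T_W\in\ZZ[Y_1,Y_2,Y_3]$. The choice $P=Q=\diag(1,0)$ shows that $T_W(0)=1$. By~\eqref{eq:cubic}, $\det[P,Q]$ equals
\[
K=4Y_1Y_2-Y_1-Y_2-Y_3-Y_3^2 .
\]

\begin{lemma}\label{lem:theta}
In the ring of formal power series $\QQ[[Y_1,Y_2,Y_3]]$ we have $T_{U_nV_n}/(T_{U_n}T_{V_n})\to1$, and the series
\[
\Theta_n=T_{U_n}^{\,|V_n|}\;T_{V_n}^{-|U_n|}
\]
converge to a limit $\Theta$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:cubic} to $U_n(P,Q)$ and $V_n(P,Q)$. Their determinants $p,q$ are monomials in $Y_1,Y_2$ whose degrees tend to infinity. By~\eqref{eq:comm} the left side of~\eqref{eq:cubic} is $Kpq/(Y_1Y_2)$. Thus $z(xy-z)\to0$. As $x,y,z$ are units, the first claim follows. The second follows because $\Theta_{n+1}/\Theta_n$ is an integer power of $z/(xy)$.
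\end{proof}

The series $\Theta$ is a formal version of the infinite products which describe the parameters of the counterexamples in~\cite{HMST} and~\cite[Theorem~2.5]{MS}.

\subsection{Transcendence along algebraic curves}\label{sec:trans}

In this subsection, algebraic means algebraic over $\CC(t)$.

\begin{theorem}\label{thm:trans}
Let $y_1,y_2,y_3\in t\,\CC[[t]]$ be algebraic, with $y_1y_2K(y_1,y_2,y_3)\ne0$. Then $\Theta(y_1,y_2,y_3)$ is not algebraic.
\end{theorem}

The proof follows the pattern of Mahler's method~\cite{Ni}. The exponents in $\Theta_n$ make its height too large for that method. We therefore take logarithmic derivatives, which turns the exponents into constant factors.

Let $\ord$ be the order of a Laurent series at $t=0$, and let $\partial=t\,d/dt$. Note that $\ord\partial f=\ord f$ if $\ord f>0$. If $f\in\CC((t))$ is a root of an irreducible polynomial $M\in\CC[t,Z]$, its \emph{degree} is $\deg_ZM$ and its \emph{height} is $h(f)=\deg_tM/\deg_ZM$. We need the usual properties of this height.
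\begin{itemize}
\item[(H1)] If $\Pi$ is a polynomial over $\CC$ of degree $d_i$ in the $i$th variable, then $h(\Pi(f_1,\dots,f_r))\le\sum d_ih(f_i)$. Moreover $h(1/f)=h(f)$ and $h(f^2)=2h(f)$.
\item[(H2)] If $f$ has bounded degree, then $h(\partial f)=O(h(f)+1)$. This follows from (H1) by implicit differentiation.
\item[(H3)] If $f\ne0$ has degree at most $d$, then $\ord f\le d\,h(f)$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:trans}]
Assume that $\tau=\Theta(y_1,y_2,y_3)$ is algebraic. Define $\lambda,a\in1+t\,\CC[[t]]$ by $\lambda(1-\lambda)=y_1$ and $a=(\lambda+y_3)/(2\lambda-1)$. After replacing $t$ by $t^2$ there is a $b\in t\,\CC[[t]]$ with $b^2=a(1-a)-y_2$. The matrices
\[
P=\begin{bmatrix}\lambda&0\\0&1-\lambda\end{bmatrix},\qquad Q=\begin{bmatrix}a&b\\b&1-a\end{bmatrix}
\]
satisfy~\eqref{eq:Y} with $Y_i=y_i$. They and all their products are congruent to $\diag(1,0)$ modulo $t$. Let $F\subseteq\CC((t))$ be a finite extension of $\CC(t)$ which contains $\tau$ and the entries of $P$ and $Q$. Put
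\[
\kappa=-\det[P,Q]/\det(PQ)\in F\setminus\{0\}.
\]
By~\eqref{eq:comm} this quantity is unchanged by left and right steps.

From now on $|U_0|$ and $|V_0|$ enter only as two positive integers. We may swap them, replace $(P,Q)$ by $(Q^T,P^T)$ and interchange the two kinds of steps. This inverts $\tau$. So it suffices to treat two cases: either the runs of consecutive right steps have unbounded length, or the runs of both kinds have bounded length.

\medskip\noindent\emph{Step 1: A three-term recurrence.}
Let $W_0=P,W_1,W_2,\dots$ be the products $U_n(P,Q)$ for the distinct words $U_n$, in order. For $j\ge1$ let $b_j-2\ge0$ be the number of right steps between the $j$th and the $(j+1)$st left step. After the $j$th left step the pair is $(W_j,W_{j-1}^{-1}W_j)$, so
\begin{equation}\label{eq:W}
W_{j+1}=W_j^{\,b_j-1}W_{j-1}^{-1}W_j .
\end{equation}
Let $u_j\in\NN_0^2$ count the factors $P$ and $Q$ in $W_j$. For $m\in\ZZ^2$ define the linear form $|m|=m_1|U_0|+m_2|V_0|$, and put $q_j=|u_j|$. Then
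\[
u_{j-1}+u_{j+1}=b_ju_j,\qquad\det(u_j,u_{j+1})=1 .
\]
The $q_j$ increase strictly. Since both kinds of steps occur infinitely often, $u_j/q_j$ converges to a vector $u_\infty$ which is parallel to no non-zero integer vector.

Let $\lambda_j\in1+t\,\CC[[t]]$ and $\lambda_js_j$ be the eigenvalues of $W_j$. Both $\lambda_j$ and $s_j$ lie in an extension of $F$ of degree at most two, and their heights are $O(q_j)$. We have $\ord s_j=\nu(u_j)$, where $\nu(m)=m_1\ord\det P+m_2\ord\det Q$. There is a constant $C_1$ with
\begin{equation}\label{eq:nu}
|m|/C_1\le\nu(m)\le C_1|m|\qquad(m\in\NN_0^2).
\end{equation}
For $j\ge1$ the product $W_j$ contains both $P$ and $Q$, and therefore $\ord(\kappa s_j)\ge\ord\det[P,Q]>0$.

Let $g(s,e)=1+es(1+\cdots)$ be the power series which solves $(g-1)(g-s)=es$. Define
\[
G(x,y,z)=\log\frac{1-e}{g(x,e)\,g(z,e)},\qquad e=\frac{\kappa y}{(1-y)^2}.
\]
Then
\begin{equation}\label{eq:G}
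G(x,y,z)=-\kappa y\,(1+\cdots),
\end{equation}
where the dots stand for a series in $x,y,z,\kappa y$ with rational coefficients and no constant term. We claim that for $j\ge1$
\begin{equation}\label{eq:rec}
\log\lambda_{j-1}+\log\lambda_{j+1}-b_j\log\lambda_j=G_j:=G(s_{j-1},s_j,s_{j+1}).
\end{equation}

To see this, conjugate by a matrix congruent to $I$ modulo $t$ so that $W_j=\lambda_j\diag(1,s_j)$. Let $\alpha_\pm\equiv1$ and $\alpha'_\pm$ be the diagonal entries of $W_{j\pm1}$, and let $\pi_\pm$ be the product of its off-diagonal entries. Then $\det[W_j,W_{j\pm1}]=\lambda_j^2(1-s_j)^2\pi_\pm$. This also equals $-\kappa\det(W_jW_{j\pm1})$. With $e_j=\kappa s_j/(1-s_j)^2$ we obtain
\[
\alpha_\pm\alpha'_\pm=(1-e_j)\det W_{j\pm1}.
\]
Together with $\alpha_\pm+\alpha'_\pm=\lambda_{j\pm1}(1+s_{j\pm1})$ this gives $\alpha_\pm=\lambda_{j\pm1}\,g(s_{j\pm1},e_j)$. By~\eqref{eq:W} we have $\alpha_+=\lambda_j^{b_j}\alpha'_-/\det W_{j-1}$. Hence $\alpha_+\alpha_-=(1-e_j)\lambda_j^{b_j}$, which is~\eqref{eq:rec}.

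\medskip\noindent\emph{Step 2: Linearization.}
Define $\ell_i=\sum_{j>i}\det(u_i,u_j)\,G_j$. These series tend to zero, and they satisfy $\ell_{j-1}+\ell_{j+1}-b_j\ell_j=G_j$. By~\eqref{eq:rec}, $\log\lambda_j-\ell_j$ is a linear function of $u_j$. So there is a homomorphism $m\mapsto X^m$ from $\ZZ^2$ to $\CC((t))^*$ with $\ord X^m=\nu(m)$ and
\begin{equation}\label{eq:system}
s_j=X^{u_j}\exp(-2\ell_j),\qquad
\ell_i=\sum_{j>i}\det(u_i,u_j)\,G(s_{j-1},s_j,s_{j+1}).
\end{equation}

Put $\tau_j=\lambda_j^{q_{j+1}}\lambda_{j+1}^{-q_j}$. The pair $(W_j,W_{j+1})$ comes from a pair of words $(U_n,U_nV_n)$, and $\tr W_j=\lambda_j(1+s_j)$. Thus Lemma~\ref{lem:theta} shows that $\tau_j\to\tau$. By~\eqref{eq:rec} we have $\log(\tau_{j-1}/\tau_j)=q_jG_j$, and consequently
\begin{equation}\label{eq:zeta}
\zeta_i:=q_{i+1}\frac{\partial\lambda_i}{\lambda_i}-q_i\frac{\partial\lambda_{i+1}}{\lambda_{i+1}}-\frac{\partial\tau}{\tau}=\sum_{j>i}q_j\,\partial G_j .
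\end{equation}
By (H1) and (H2), $\zeta_i$ is an element of $F(\lambda_i,\lambda_{i+1})$ of height $O(q_{i+1})$.

The expression $q_{j+1}(\log\lambda_j-\ell_j)-q_j(\log\lambda_{j+1}-\ell_{j+1})$ does not depend on $j$, so it equals its limit $\log\tau$. For $m^*=q_1u_0-q_0u_1$, which satisfies $|m^*|=0$, this gives
\[
X^{m^*}=(\det W_0)^{q_1}(\det W_1)^{-q_0}\tau^{-2}\in F .
\]
Put $\xi(m)=\partial X^m/X^m$, $\omega=\xi(m^*)\in F$ and $\chi=\xi(u_0)/q_0$. By linearity,
\begin{equation}\label{eq:xi}
\xi(m)\in|m|\,\chi+\QQ\,\omega\qquad(m\in\ZZ^2).
\end{equation}
After enlarging $F$ we may assume that $\chi$ either lies in $F$ or is transcendental over $F$.

\medskip\noindent\emph{Step 3: The numbers $b_j$ are bounded.}
For $j\ge1$ consider $\eta_j=\zeta_{j-1}-q_j\,\partial G(s_{j-1},s_j,0)$. As $G$ is the logarithm of an algebraic function, $\eta_j$ is algebraic, of bounded degree and of height $O(q_j)$. By~\eqref{eq:zeta},
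\[
\eta_j=\partial\Bigl(-q_j\log g(s_{j+1},e_j)+\sum_{i>j}q_iG_i\Bigr).
\]
In the bracket, the term $q_{j+1}G_{j+1}$ has order $\ord(\kappa s_{j+1})>0$, and all other terms have larger order. Hence $\eta_j\ne0$ and $\ord\eta_j=\ord\kappa+\nu(u_{j+1})$. Now (H3) and~\eqref{eq:nu} give $q_{j+1}=O(q_j)$, so the $b_j$ are bounded.

This rules out the first case. In the remaining case the indices $j$ with $b_j\ge3$ also have bounded gaps. It follows that $q_{j+1}-q_j$ is comparable to $q_j$.

We now fix a large integer $D$ and let $n\to\infty$. The constants $C_i$ depend on neither $D$ nor $n$. The constants in $O_D$ may depend on $D$, but not on $n$.

\medskip\noindent\emph{Step 4: Formal expansions.}
Let $\Gamma$ be the monoid generated by the $u_j$ with $j\ge n$. Its elements are non-negative integer combinations of the basis $u_n$, $u_{n+1}-u_n$. Hence, for $T\ge1$,
\begin{equation}\label{eq:count}
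\text{each $m\in\Gamma$ with $|m|\le Tq_n$ has both coordinates in $\{0,\dots,C_2T-1\}$}
\end{equation}
with respect to this basis, where $C_2$ and $T$ are taken to be integers.

We work with formal series $\sum_{m\in\Gamma}f_mZ^m$ with $f_m\in F[\chi]$. Consider the equations~\eqref{eq:system} for indices at least $n$, with $Z$ in place of $X$. Iterating them from $\ell=0$ converges, since each round raises the smallest $|m|$ in the error by at least $q_n$. Call the solution $\hat\ell_j,\hat s_j$. By induction and~\eqref{eq:G}, each of its terms is a rational multiple of some $\kappa^dZ^m$, where $m$ is a sum of at least $\max(d,1)$ generators. In particular $d\le|m|/q_n$.

For large $n$ the substitution $Z^m\mapsto X^m$ therefore converges. It maps $\hat\ell_j,\hat s_j$ to $\ell_j,s_j$, because the same iteration is a contraction on sequences in $t\,\CC[[t]]$. It also commutes with $\partial$, if we define $\partial(fZ^m)=(\partial f+f\xi(m))Z^m$. Thus
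\[
\hat\zeta=\sum_{j>n}q_j\,\partial G(\hat s_{j-1},\hat s_j,\hat s_{j+1})
\qquad\text{and}\qquad
\hat\sigma=\xi(u_n)-2\,\partial\hat\ell_n
\]
are mapped to $\zeta_n$ and to $\sigma_n:=\partial s_n/s_n$.

Let $\mathcal S(N)\subseteq\CC((t))$ be the space of complex polynomials of degree at most $N$ in $\kappa,\partial\kappa,\omega,\chi$. It is finite-dimensional and does not depend on $n$. By~\eqref{eq:xi}, the coefficient of $Z^m$ in each of $\hat s_n,\hat s_{n+1},\hat\zeta,\hat\sigma$ lies in $\mathcal S(1+|m|/q_n)$ and has degree at most one in $\chi$.

\medskip\noindent\emph{Step 5: The auxiliary polynomial.}
Put $D'=0$ if $\chi\in F$, and $D'=D$ otherwise. Let $T=\lfloor D^{3/2}/(2C_2)\rfloor$. We look for a non-zero polynomial $\Pi$ over $F$, of degree at most $D$ in each of its first three variables and at most $D'$ in the fourth, such that
\[
\hat E=\Pi(\hat s_n,\hat s_{n+1},\hat\zeta,\hat\sigma)=\sum_{m\in\Gamma}E_mZ^m
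\]
has $E_m=0$ for all $|m|\le Tq_n$. Comparing powers of $\chi$ if $\chi\notin F$, we get at most $2D'+1$ linear equations over $F$ for each $m$. By~\eqref{eq:count} there are at most $(C_2T)^2(2D'+1)$ equations. This is less than the number $(D+1)^3(D'+1)$ of unknowns, so $\Pi$ exists.

By Cramer's rule we can choose the coefficients of $\Pi$ in $F\cap\mathcal S(N)$, with $N=O_D(1)$. Then their heights are $O_D(1)$, and
\begin{equation}\label{eq:Em}
E_m\in\mathcal S\bigl(N+2D+|m|/q_n\bigr)\qquad(m\in\Gamma).
\end{equation}

\medskip\noindent\emph{Step 6: Some $E_m$ with $|m|=O_D(q_n)$ is non-zero.}
Let $j$ be the first index with $j>n+D$ and $b_j\ge3$. Then $q_j=O_D(q_n)$ and $\det(u_n,u_j)\ge j-n>D$. The linear form $\phi(m)=\det(m,u_{j+1}-u_{j-1})$ satisfies $\phi(u_j)=2$ and $\phi(u_{j\pm1})=b_j\ge3$. Since all $b_i\ge2$, the recurrence for the $u_i$ gives
\[
\phi(u_i)\ge2+|i-j|.
\]
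So $\phi$ has finite sublevel sets on $\Gamma$, and $u_j$ is its only minimizer on $\Gamma\setminus\{0\}$. In particular $u_j$ is not a sum of two or more generators.

Order $\Gamma$ by $\phi$, breaking ties lexicographically. Every non-zero series then has an initial term, and initial terms multiply. Those of $\hat s_n$ and $\hat s_{n+1}$ are $Z^{u_n}$ and $Z^{u_{n+1}}$. By~\eqref{eq:G}, that of $\hat\zeta$ is
\[
-q_j\bigl(\partial\kappa+\kappa\,\xi(u_j)\bigr)Z^{u_j}.
\]
This coefficient is non-zero: it equals $-q_j\,\partial(\kappa X^{u_j})/X^{u_j}$, and $\kappa X^{u_j}$ has positive order. Finally, let $f$ be a non-zero polynomial over $F$ of degree at most $D'$. Then $f(\hat\sigma)$ has constant term $f(\xi(u_n))$, which is non-zero by~\eqref{eq:xi} and the choice of $D'$.

Write $\hat E=\sum f_{\alpha\beta\gamma}(\hat\sigma)\,\hat s_n^{\alpha}\hat s_{n+1}^{\beta}\hat\zeta^{\gamma}$ with $0\le\alpha,\beta,\gamma\le D$. The non-zero summands have initial exponents $\alpha u_n+\beta u_{n+1}+\gamma u_j$. These are pairwise distinct, because applying $\det(u_n,\cdot\,)$ gives $\beta+\gamma\det(u_n,u_j)$, which determines $\beta$ and $\gamma$. The least of them therefore has a non-zero coefficient in $\hat E$, and it satisfies $|m|=O_D(q_n)$.

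\medskip\noindent\emph{Step 7: Conclusion.}
Consider
\[
E=\Pi(s_n,s_{n+1},\zeta_n,\sigma_n)=\sum_{m\in\Gamma}E_mX^m .
\]
Among the $m$ with $E_m\ne0$ choose one, say $m'$, with minimal $\nu$. Step~6 and~\eqref{eq:nu} give $|m'|=O_D(q_n)$. On the non-zero elements of a finite-dimensional subspace of $\CC((t))$, the order takes only finitely many values. So~\eqref{eq:Em} yields $\ord E_{m'}=O_D(1)$. It also yields $\ord E_m\ge-C_3|m|/q_n-O_D(1)$ for all $m$.

Suppose that $\ord(E_mX^m)\le\ord(E_{m'}X^{m'})$ for some $m\ne m'$. Then
\[
0\le\nu(m)-\nu(m')\le C_3|m|/q_n+O_D(1).
\]
For large $n$ this forces $|m|=O_D(q_n)$, by~\eqref{eq:nu}. Using~\eqref{eq:count} we conclude that
\[
\nu(m-m')=O_D(1),\qquad\det(m-m',u_n/q_n)=O_D(1/q_n).
\]
Since $u_n/q_n\to u_\infty$ and $\nu(u_\infty)>0$, these bounds confine $m-m'$ to a finite set of non-zero integer vectors which does not depend on $n$. None of these vectors is parallel to $u_\infty$, so the second bound fails for large $n$.

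Hence for large $n$ the term with exponent $m'$ is the only one of least order. In particular $E\ne0$, and by Step~5
\[
\ord E\ge Tq_n/C_1-O_D(1).
\]
On the other hand, $E$ lies in $F(\lambda_n,\lambda_{n+1})$, and the four arguments of $\Pi$ have height $O(q_n)$. So (H1) and (H3) give $\ord E\le C_4Dq_n+O_D(1)$. Letting $n\to\infty$ we obtain $T\le C_1C_4D$. As $T$ grows like $D^{3/2}$, this is false for large $D$.
\end{proof}

\section{The finiteness conjecture}\label{sec:fc}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is an $L=L(\eps)$ with the following property. If $\cA=\{A_1,A_2\}\subseteq\NN_0^{2\times2}$ satisfies
\begin{equation}\label{eq:hyp}
|\det A_1|,\ |\det A_2|\le\JSR(\cA)^{2-\eps}
\end{equation}
and $\JSR(\cA)\ge L$, then $\cA$ has an s.m.p.\ of length at most $L$.
\end{theorem}

\begin{remark}
The closest earlier result is that of Panti and Sclosa~\cite{PS} for $\det A_1=\det A_2=1$. In that case their theorem is more precise, since it has no exceptions and names the optimal products.
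\end{remark}

\begin{proof}
Suppose that the statement fails for some $\eps$. Then there are pairs $\cA_k\subseteq\NN_0^{2\times2}$, $k\ge1$, which satisfy~\eqref{eq:hyp}, have $J_k=\JSR(\cA_k)\ge k$, and have no s.m.p.\ of length at most $k$. They are irreducible, so they have optimal slopes $\theta_k$ by Lemma~\ref{lem:closing}. After passing to a subsequence, $\theta_k\to\theta$. Lemma~\ref{lem:rational} below shows that $\theta$ is not rational, and Lemma~\ref{lem:irrational} shows that it is not irrational.
\end{proof}

\begin{corollary}\label{cor:finite}
Up to simultaneous similarity, at most finitely many pairs in $\NN_0^{2\times2}$ without the finiteness property satisfy
\begin{itemize}
\item[$(a)$] condition~\eqref{eq:hyp} for a given $\eps>0$, or
\item[$(b)$] $|\det A_1|,|\det A_2|\le N$ for a given $N$.
\end{itemize}
\end{corollary}

\begin{proof}
Such pairs are irreducible. By Theorem~\ref{thm:main} their joint spectral radius is less than $L(\eps)$ in $(a)$, and less than $\max(L(1),N)$ in $(b)$. This bounds the five integers $\tr A_1$, $\tr A_2$, $\tr A_1A_2$, $\det A_1$, $\det A_2$, which determine the similarity class.
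\end{proof}

For the rest of this section we keep the sequence $\cA_k$ from the proof of Theorem~\ref{thm:main}, and mostly omit the index $k$. Put $R=R_k=J_k^{\eps}$. For each fixed word $w$,
\begin{equation}\label{eq:size}
|\det\tilde A_w|\le R^{-|w|},\qquad\text{and $\tr A_w$, $\det A_w$ are integers of size }R^{O(1)}.
\end{equation}
Asymptotic notation now refers to $k\to\infty$, with all words and other indices fixed.

\subsection{Rational limit slopes}

\begin{lemma}\label{lem:rational}
The limit $\theta$ is not rational.
\end{lemma}

\begin{proof}
Suppose that it is. Then $\theta_k\ne\theta$ for large $k$, since otherwise there would be an s.m.p.\ of fixed length. Passing to a subsequence, and exchanging $A_1$ and $A_2$ if necessary, we may assume that $\theta_k<\theta$. Choose a Christoffel pair $(U,V)$ such that $V$ has slope $\theta$.

Fix $n\ge1$. For large $k$ the number $\theta_k$ lies strictly between the slopes of $UV^{2n}$ and $V$. The sequences in $\Sigma_{\theta_k}$ are then concatenations of blocks $UV^i$ with $i\ge2n$, so they contain $V^nV^n$ and $V^nUV^n$. Lemma~\ref{lem:closing}$(b)$ gives
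\begin{equation}\label{eq:run}
\tr\tilde A_{V^n}=1+O(R^{-n}),\qquad\tr\tilde A_{UV^n}=1+O(R^{-n}).
\end{equation}
In particular $A_V$ has distinct real eigenvalues. In a suitable real basis
\[
A_V=\lambda\begin{bmatrix}1&0\\0&s\end{bmatrix},\qquad A_U=\begin{bmatrix}a&b\\c&d\end{bmatrix},\qquad\lambda>0,\quad s=O(1/R).
\]
We have $a+d=\tr A_U$, $a+ds=\tr A_{UV}/\lambda$ and $bc=ad-\det A_U$. Hence $\lambda,s,a,d,bc$ lie in a field of degree at most two over $\QQ$, and their logarithmic heights are $O(\log R)$ by~\eqref{eq:size}. The same equations show that $d/J^{|U|}$ and $bc/J^{2|U|}$ are bounded.

Call a quantity \emph{negligible} if it is $O(R^{-n})$ for every $n$. By Liouville's inequality~\cite{BG}, a fixed rational expression over $\QQ$ in $\lambda,s,a,d,bc$ is either zero or at least $R^{-O(1)}$ in modulus.

By~\eqref{eq:run}, both $\lambda/J^{|V|}-1$ and $a/J^{|U|}-1$ are negligible. Then so is $a^{|V|}\lambda^{-|U|}-1$, which therefore vanishes for large $k$. With $r=\lambda^{1/|V|}$ we get $a=r^{|U|}$, and $J/r-1$ is negligible. For $i\ge1$ put
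\[
M_i=\frac{A_{UV^i}}{r^{|UV^i|}}=\begin{bmatrix}1&bs^i/a\\c/a&ds^i/a\end{bmatrix},\qquad p_i=\det(I-M_i)=-\frac{bc}{a^2}\,s^i .
\]
For fixed $i$ the eigenvalues of $M_i$ are real, and their moduli are at most $(J/r)^{|UV^i|}$. So the negative part of $p_i$ is negligible. By Liouville's inequality $p_1,p_2\ge0$ for large $k$. Since $p_{i+2}=s^2p_i$ and $s\to0$, for large $k$ we have
\[
0\le p_i\le\tfrac18\quad\text{and}\quad|ds^i/a|\le\tfrac18\qquad\text{for all }i\ge1 .
\]

Fix such a $k$. We show that the products of the $M_i$ are bounded. If $c=0$ this is clear from the triangular form. Otherwise rescale the second basis vector so that $c=a$. Then for $0\le x\le2$
\[
M_i\begin{bmatrix}1\\x\end{bmatrix}=(1-p_ix)\begin{bmatrix}1\\x'\end{bmatrix},\qquad\tfrac34\le1-p_ix\le1,\quad0\le x'\le2 .
\]
These vectors span $\RR^2$, so the products are bounded again.

Hence $\|A_w\|/r^{|w|}$ stays bounded along arbitrarily long words $w$ which occur in $\Sigma_{\theta_k}$. Lemma~\ref{lem:closing}$(a)$ gives $J\le r$. So $A_V$ is an s.m.p.\ for all large $k$, a contradiction.
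\end{proof}

\subsection{Irrational limit slopes}

The next lemma passes from rational points to an algebraic curve. Its dimension count is the one behind Runge's method and Bombieri's theorem on $G$-functions~\cite{Bo}. For a power series $f$, let $f_{<T}$ be the sum of its terms of degree less than $T$.

\begin{lemma}\label{lem:runge}
Let $R_k\to\infty$ and $C\in\NN$. Let $y^{(k)}\in\QQ^r$ satisfy $y^{(k)}=O(1/R_k)$ and have a common denominator of size at most $R_k^C$. Let $f\in\QQ[[Y_1,\dots,Y_r]]$ satisfy
\begin{equation}\label{eq:asym}
f_{<T}(y^{(k)})=O(R_k^{-T})\qquad\text{for every }T .
\end{equation}
Let $\Delta\in\QQ[Y]$ satisfy $\Delta(0)=0$ and $\Delta(y^{(k)})\ne0$ for all $k$. Then there are $y_1,\dots,y_r\in t\,\CC[[t]]$, algebraic over $\CC(t)$, with $f(y)=0$ and $\Delta(y)\ne0$.
\end{lemma}

\begin{proof}
By a diagonal argument we may assume that each polynomial in $\QQ[Y]$ vanishes at $y^{(k)}$ either for all large $k$ or for only finitely many $k$. Those of the first kind form a prime ideal $\mathfrak p$. Let $d=\dim\QQ[Y]/\mathfrak p$. The series which satisfy~\eqref{eq:asym} form an ideal $\mathfrak a$ of $\QQ[[Y]]$. We have $\mathfrak p\subseteq\mathfrak a\subseteq\mathfrak m$, where $\mathfrak m$ is the maximal ideal. As $\Delta\in\mathfrak m\setminus\mathfrak p$, it follows that $d\ge1$.

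Let $g$ be a polynomial of degree at most $D$. If $g\in\mathfrak a+\mathfrak m^{CD+1}$, then $g(y^{(k)})=O(R_k^{-CD-1})$. This rational number has denominator $O(R_k^{CD})$, so $g\in\mathfrak p$. Taking polynomials in $d$ coordinates which are algebraically independent modulo $\mathfrak p$, we get
\[
\dim_\QQ\QQ[[Y]]/(\mathfrak a+\mathfrak m^{CD+1})\ge\binom{D+d}{d}\qquad\text{for all }D .
\]
The dimension of a local ring is the degree of its Hilbert--Samuel polynomial~\cite[\S13]{Ma}. Hence $\dim\QQ[[Y]]/\mathfrak a\ge d$.

The localization of $\QQ[Y]/\mathfrak p$ at the origin is a domain of dimension $d$. Complete $\Delta$ to a system of parameters $\Delta,g_2,\dots,g_d$ of this ring, consisting of polynomials. By Krull's theorem there is a prime ideal $\mathfrak q$ of $\QQ[[Y]]$ which contains $\mathfrak a$ and $g_2,\dots,g_d$ and has $\dim\QQ[[Y]]/\mathfrak q=1$. It does not contain $\Delta$, because $\mathfrak p,\Delta,g_2,\dots,g_d$ generate an $\mathfrak m$-primary ideal.

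The normalization of $\QQ[[Y]]/\mathfrak q$ is a ring of power series in one variable over a number field. So there is a substitution $Y_i\mapsto y_i\in t\,\CC[[t]]$ with kernel $\mathfrak q$. It satisfies $f(y)=0$ and $\Delta(y)\ne0$. After a change of the parameter, $\Delta(y)$ is a positive power of $t$. The prime $\mathfrak q\cap\QQ[Y]$ vanishes at the origin and contains $\mathfrak p,g_2,\dots,g_d$, so $\QQ(y_1,\dots,y_r)$ has transcendence degree at most one. This field contains a power of $t$, hence the $y_i$ are algebraic over $\QQ(t)$.
\end{proof}

\begin{lemma}\label{lem:irrational}
The limit $\theta$ is not irrational.
\end{lemma}

\begin{proof}
Suppose that it is. Let $(U_n,V_n)$ be the successive Christoffel pairs whose slopes enclose $\theta$. Both kinds of steps occur infinitely often.

Fix $n$. For large $k$, the slopes of $U_{n+1}$ and $V_{n+1}$ enclose $\theta_k$ strictly. So $V_nU_nV_n$ occurs in $\Sigma_{\theta_k}$ if the next step is a left step, and $U_nV_nU_n$ occurs otherwise. By Lemma~\ref{lem:closing}$(b)$,
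\begin{equation}\label{eq:mediant}
|\tr\tilde A_{U_nV_n}-1|\le3\max\bigl(|\det\tilde A_{U_n}|,\ |\det\tilde A_{V_n}|\bigr).
\end{equation}
For large $n$, each of $U_n$ and $V_n$ is an earlier word $U_iV_i$, with $i\to\infty$ as $n\to\infty$. Discard finitely many pairs and renumber. Then $U_0$ and $V_0$ each contain both letters, and there are integers $N_n\ge1$ with $N_n\to\infty$ such that
\begin{equation}\label{eq:traces}
\tr\tilde A_{U_n},\ \tr\tilde A_{V_n},\ \tr\tilde A_{U_nV_n}=1+O(R^{-N_n}).
\end{equation}
If $\det A_1\det A_2=0$, then~\eqref{eq:mediant} shows that $\tilde A_{U_0V_0}$ has trace one and determinant zero, so $A_{U_0V_0}$ is an s.m.p. Hence both determinants are non-zero for large $k$.

Write $P=A_{U_0}$ and $Q=A_{V_0}$, and define
\[
y^{(k)}=\Bigl(\frac{\det P}{(\tr P)^2},\ \ \frac{\det Q}{(\tr Q)^2},\ \ \frac{\tr PQ}{\tr P\,\tr Q}-1,\ \ \frac{(\tr P)^{|V_0|}}{(\tr Q)^{|U_0|}}-1\Bigr)\in\QQ^4 .
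\]
Normalizing $\cA$ does not change this point. So~\eqref{eq:size} and~\eqref{eq:traces} show that $y^{(k)}=O(1/R)$ and that its denominator is $R^{O(1)}$. The polynomial $\Delta=Y_1Y_2K$ vanishes at the origin. It does not vanish at $y^{(k)}$, by~\eqref{eq:comm} and the irreducibility of $\cA$.

Let $\Theta_n$ and $\Theta$ be the series of Lemma~\ref{lem:theta}. Suppose that $U_n$ consists of $\alpha$ blocks $U_0$ and $\beta$ blocks $V_0$, and $V_n$ of $\alpha'$ and $\beta'$ such blocks. Then $\alpha\beta'-\beta\alpha'=1$, which gives
\[
\alpha|V_n|-\alpha'|U_n|=|V_0|,\qquad\beta|V_n|-\beta'|U_n|=-|U_0|.
\]
Since $\tr A_{U_n}=(\tr P)^\alpha(\tr Q)^\beta\,T_{U_n}(y^{(k)})$, and similarly for $V_n$, we obtain from~\eqref{eq:traces}
\begin{equation}\label{eq:balance}
\bigl(1+y_4^{(k)}\bigr)\,\Theta_n(y^{(k)})=\frac{(\tr\tilde A_{U_n})^{|V_n|}}{(\tr\tilde A_{V_n})^{|U_n|}}=1+O(R^{-N_n}).
\end{equation}

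Put $f=(1+Y_4)\Theta-1$. Given $T$, choose $n$ such that $N_n\ge T$ and $\Theta_n$ agrees with $\Theta$ in all degrees less than $T$. As $\Theta_n$ is a rational function which is regular at the origin, \eqref{eq:balance} gives $f_{<T}(y^{(k)})=O(R^{-T})$.

Lemma~\ref{lem:runge} now provides algebraic series $y_1,\dots,y_4\in t\,\CC[[t]]$ with $y_1y_2K(y_1,y_2,y_3)\ne0$ and
\[
\Theta(y_1,y_2,y_3)=\frac1{1+y_4}.
\]
This contradicts Theorem~\ref{thm:trans}.
\end{proof}

\section{Concluding notes}\label{sec:notes}

The following example shows that Theorem~\ref{thm:main} fails for real entries, and that $L$ has to depend on $\eps$.

\begin{example}
For an integer $n\ge2$ and $a,b>0$ let
\[
A_1=b\begin{bmatrix}1&n\\0&n\end{bmatrix},\qquad A_2=a\begin{bmatrix}n&0\\n&1\end{bmatrix}.
\]
Up to a common factor, these pairs belong to Kozyakin's family~\cite{Koz}. We have $n\max(a,b)\le\JSR\le2n\max(a,b)$, and hence $\det A_i\le\JSR^2/n$. So~\eqref{eq:hyp} holds with $\eps=1/(C+2)$ whenever $1\le\max(a,b)\le n^C$.

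For every $n$, uncountably many real ratios $a/b$ give pairs without the finiteness property~\cite[Theorem~2.3]{MS}. In contrast, let $C$ be given and let $n\ge L(1/(C+2))$. Then Theorem~\ref{thm:main} shows that none of these ratios is a fraction with numerator and denominator at most $n^C$.

Now fix a reduced fraction $p/q\in(0,1)$. By the same theorem of~\cite{MS}, the ratios $a/b$ for which $p/q$ is the optimal slope form an interval of positive length. On it every s.m.p.\ has length divisible by $q$. The formulas given there show that its endpoints are positive numbers of degree at most two and logarithmic height $O(\log n)$. By Liouville's inequality the interval contains a fraction with $a,b\le n^C$, where $C$ depends only on $q$. Hence $L(\eps)$ cannot remain bounded as $\eps\to0$.
\end{example}

\begin{remark}
The finiteness conjecture for $2\times2$ integer matrices is not settled in full.
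\begin{itemize}
\item The proof is by compactness and gives no value for $L(\eps)$. We do not know whether the finite sets in Corollary~\ref{cor:finite} are empty.
\item Pairs with a determinant comparable to $\JSR^2$ are not covered. These include most integer pairs with large entries, as well as the family in~\cite{BTV,HMST}.
\item We treat only two matrices with non-negative entries, because this is where Theorem~\ref{thm:la} supplies a Sturmian optimum.
\end{itemize}
\end{remark}

\end{document}
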